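# Best-of-N Is the Worst Case: The Sharp Error Exponent of Bootstrapped Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

A procedure that picks an answer from $m$ language model outputs can be made more reliable by running it on many subsets of a pool of $N$ outputs and taking a vote. Majority-of-the-Bests does this for Best-of-$m$, and empirically it beats voting over disjoint subsets. Hoeffding's inequality does not explain this, since it gives both votes the same guarantee. We determine the exact worst-case error exponent of the bootstrapped vote over *all* base procedures and output distributions. Suppose the base procedure errs with probability at most $p<1/2$, and let $m\to\infty$ and $m/N\to0$. Then the vote errs with probability at most $\exp(-(1+o(1))\,I\,N/m)$, where $I$ is the relative entropy of a Poisson law of mean $\log 2$ with respect to one of mean $-\log(1-p)$. Best-of-$m$ attains this bound. The exponent always exceeds that of disjoint voting by a factor greater than $2\log2$, and this factor is optimal. More generally, we find the sharp form of Hoeffding's inequality for bounded U-statistics of growing order, in both tails, whenever the mean and the threshold lie on the same side of $1/2$. The proof rests on a new inequality for infinitely divisible distributions.

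## 1 Introduction

Many methods for scaling inference-time computation draw several outputs from a language model and then select one answer. Self-consistency (SC) selects the most frequent answer (Wang et al., 2023). Best-of-N (BoN) selects the answer of the output with the highest reward (Lightman et al., 2023). Rakhsha et al. (2025) combine the two in Majority-of-the-Bests (MoB), which runs Best-of-$m$ on many resampled subsets of one pool and returns the most frequent result. They prove that the bootstrap estimate is consistent under a tail condition on the rewards. They also observe that MoB is more accurate than BoN+SC, which votes over disjoint subsets, and they suggest using the idea in other sampling-based frameworks.

This raises a general question. Given only that a base procedure is right more often than not, how reliable is its bootstrapped vote? The procedure could be a weighted vote, a tournament between outputs, or a model that reads all $m$ outputs. The same question applies to bagging (Breiman, 1996; Bühlmann and Yu, 2002) and to subsampling (Politis and Romano, 1994).

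The vote share is a U-statistic, and the classical answer is the inequality of Hoeffding (1963). Its proof compares the U-statistic with an average over disjoint subsets, so it cannot show any benefit from reusing samples. The same limitation applies to its recent finite-population version (Ai et al., 2026). Sharper bounds are available in terms of the variance components of a particular kernel (Minsker, 2023; Minsker and Yao, 2026). For a fixed kernel, the large deviation rate is given by a variational problem (Eichelsbacher and Löwe, 1995), which is nonconvex in general.

The closest distribution-free result comes from extremal combinatorics. Lebedev (2026) extended a theorem of Ahlswede and Katona (1978) from graphs to hypergraphs. His result gives the largest asymptotic *variance* of a bounded U-statistic with a given mean. It describes deviations that shrink to zero, whereas a vote fails through a deviation of constant size.

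We solve the worst-case problem for such deviations. For every base error probability below $1/2$, Best-of-$m$ is the hardest procedure to amplify by bootstrapping (Theorem 1 and Corollary 1). The core is a sharp data-processing inequality for Poisson samples (Theorem 2). We derive it from an inequality that relates the variance of an infinitely divisible variable to its mean and variance below a threshold (Theorem 3). Lebedev's theorem enters the proof as a boundary condition.

## 2 Background

For a fixed question, let $Y_1,\dots,Y_N$ be independent outputs with distribution $P$, and let $z^*$ be the correct answer. A *base procedure* is any possibly randomized map from $m$ outputs to an answer. Let $\varphi(y_1,\dots,y_m)\in[0,1]$ be the probability that it misses $z^*$ when it receives these outputs in random order. Then $\varphi$ is symmetric, and the error probability of the procedure is $P^m\varphi=\mathbb E\varphi(Y_1,\dots,Y_m)$.

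**Bootstrapped voting.** The bootstrapped vote averages the answer distribution of the base procedure over all $m$-subsets of the pool and returns a mode. The total share of the wrong answers is the U-statistic

$$
U_{m,N}=\binom Nm^{-1}\sum_{i_1<\dots<i_m}\varphi(Y_{i_1},\dots,Y_{i_m}).
$$

The vote is correct whenever $U_{m,N}<1/2$, regardless of the number of possible answers.

We use subsets without repetitions, because a general procedure may behave arbitrarily on duplicated outputs. Resampling with replacement, as in the original MoB, changes the share by at most $m^2/(2N)$. Theorem 1 and Corollary 1 therefore also hold for that version when $m^2/N\to0$.

**Notation.** Logarithms are natural, and $\mathrm{kl}(q,p)$ is the relative entropy between Bernoulli laws with means $q$ and $p$. We write

$$
\Lambda_p=-\log(1-p),\qquad I(q,p)=\Lambda_q\log\frac{\Lambda_q}{\Lambda_p}-\Lambda_q+\Lambda_p,\qquad \lambda=\log 2 .
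$$

Thus $I(q,p)$ is the relative entropy between the Poisson laws that are nonzero with probabilities $q$ and $p$.

## 3 Motivation: How a Bootstrapped Vote Fails

Consider a question with two possible answers. Each output is wrong with probability $1-(1-p)^{1/m}\approx\Lambda_p/m$, and the reward model ranks every wrong output above every correct one. Best-of-$m$ fails exactly when it sees a wrong output, which has probability $p$. We call this the *hacked question*.

Suppose the pool contains $J$ wrong outputs. A random $m$-subset avoids them with probability about $e^{-mJ/N}$, so the bootstrapped vote fails only when $J$ reaches about $\lambda N/m$. The count $J$ is approximately Poisson with mean $\Lambda_pN/m$. This gives the exponent $I(1/2,p)$ per $m$ outputs. Voting over disjoint subsets can already fail with $N/(2m)$ wrong outputs, and its exponent is $\mathrm{kl}(1/2,p)$.

This calculation uses the form of Best-of-$m$. Another procedure might fail because of a pair of outputs, a missing output, or a small bias spread over all of them. We show that none of these mechanisms, alone or in combination, gives a smaller exponent than the hacked question.

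## 4 The Sharp Error Exponent

We first state the result for U-statistics and voting. We then state the two inequalities behind it. All proofs are in the appendices.

### 4.1 Arbitrary Base Procedures

**Theorem 1.** *Let $m\to\infty$ and $m/N\to0$. The suprema below range over all sample spaces, all distributions $P$, and all symmetric measurable kernels $\varphi$ of order $m$ with values in $[0,1]$.*

*(i) For fixed $0<p<q\le1/2$,*

$$
\sup_{P^m\varphi\le p}\mathbb P(U_{m,N}\ge q)=\exp\Big(-(1+o(1))\,\frac Nm\,I(q,p)\Big).
$$

*(ii) For fixed $0<q<p\le1/2$,*

$$
\sup_{P^m\varphi\ge p}\mathbb P(U_{m,N}\le q)=\exp\Big(-(1+o(1))\,\frac Nm\,I(q,p)\Big).
$$

*Best-of-$m$ on the hacked question attains the exponent in both cases.*

The growth conditions on $m$ are those of the consistency theorem of Rakhsha et al. (2025), but nothing is assumed about rewards or about the procedure. Both $P$ and $\varphi$ may change with $N$, and $N/m$ may grow arbitrarily slowly. Replacing $\varphi$ by $1-\varphi$ gives the sharp exponent $I(1-q,1-p)$ when $p,q\ge1/2$.

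**Corollary 1.** *Fix $p\in(0,1/2)$, and let $m\to\infty$ and $m/N\to0$. Uniformly over all questions and base procedures with error probability at most $p$, the bootstrapped vote errs with probability at most*

$$
\exp\Big(-(1+o(1))\,\frac Nm\,I(1/2,p)\Big).
$$

*Best-of-$m$ attains this exponent. Moreover,*

$$
I(1/2,p)>2\log2\cdot\mathrm{kl}(1/2,p),
$$

*and $2\log 2$ is the largest constant for which this holds for all $p$.*

On a two-answer question with base error $p$, the exponent of disjoint voting is exactly $\mathrm{kl}(1/2,p)$. Bootstrapping therefore reaches the same exponential error rate with at most $1/(2\log2)\approx72\%$ of the generations, whatever the base procedure. Table 1 lists some values.

**Table 1.** Worst-case error exponents per $m$ generations.

| Base error $p$ | Disjoint vote | Bootstrapped vote | Ratio |
|---|---|---|---|
| 0.40 | 0.0204 | 0.0292 | 1.43 |
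| 0.25 | 0.144 | 0.204 | 1.42 |
| 0.10 | 0.511 | 0.718 | 1.41 |
| 0.01 | 1.614 | 2.251 | 1.39 |

### 4.2 A Sharp Data-Processing Inequality

An unusual pool behaves like a sample from some other distribution $Q$, at a cost measured by $\mathrm{KL}(Q\|P)$. We need the least cost of moving the mean of $\varphi$ from $p$ to $q$. This problem has an exact answer when the sample size is Poisson.

For a finite vector $\nu$ with positive entries, let $\Pi_\nu$ be the joint law of independent Poisson counts with means $\nu(i)$.

**Theorem 2.** *Let $\phi$ be any $[0,1]$-valued function of the counts, and let $p,q\in(0,1/2]$. If*

$$
\Pi_{\nu_0}\phi\le p<q\le\Pi_{\nu_1}\phi\qquad\text{or}\qquad\Pi_{\nu_1}\phi\le q<p\le\Pi_{\nu_0}\phi,
$$

*then $\mathrm{KL}(\Pi_{\nu_1}\|\Pi_{\nu_0})\ge I(q,p)$.*

Equality holds for a single count with means $\Lambda_p$ and $\Lambda_q$, when $\phi$ indicates that the count is nonzero. The ordinary data-processing inequality gives only $\mathrm{kl}(q,p)$, which is Hoeffding's exponent.

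### 4.3 An Inequality for Infinitely Divisible Laws

Let $X$ be a real random variable with finite variance $\sigma^2$. A *lower test of level $b$* is a function $f(u)=\mathbf 1\{u<c\}+\varrho\,\mathbf 1\{u=c\}$ with $\varrho\in[0,1]$ and $\mathbb Ef(X)=b$. Write $\mathbb E_f[\,\cdot\,]=\mathbb E[\,\cdot\,f(X)]/b$, and define

$$
\Lambda=-\log b,\qquad h=\mathbb EX-\mathbb E_fX\ge0,\qquad v=\mathbb E_f(X-\mathbb E_fX)^2 .
$$

These numbers depend only on $b$ and the law of $X$. They do not change when $X$ is translated.

**Theorem 3.** *If $X$ is infinitely divisible with finite variance and $1/2\le b<1$, then*

$$
\frac{h^2}{\Lambda}+\Big(1-\frac{\Lambda}{\lambda}\Big)v\;\le\;\sigma^2 .
$$

Equality holds when $X$ is Poisson with mean $\Lambda$ and $f$ selects the value $0$. Without the term containing $v$, the inequality follows from Lebedev's theorem. That term is what allows us to pass from variances to upper tails.

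## 5 Intuitions and Proof Strategy

By the Neyman–Pearson lemma, it suffices to prove Theorem 2 for a threshold test of the log-likelihood ratio. Join the two laws by an exponential family with parameter $\theta$, and keep the test fixed. For Best-of-$m$ on the hacked question, $\log\Lambda(\theta)$ is linear in the Poisson limit. A different test could try to save relative entropy by making $\log\Lambda$ concave. Theorem 3 says that

$$
v+\lambda\,(\log\Lambda)''\ge0 .
$$

Any concavity must therefore come with conditional variance, which itself costs relative entropy. Integrating shows that the cost is at least the saving.

Theorem 3 is proved by a maximum principle. If it fails, there is a law that violates it by the largest amount. Lebedev's theorem shows that the level of this law is strictly above $1/2$, so the level can be varied in both directions. We obtain first-order conditions by moving the threshold and by adding or removing jumps. These conditions force a second derivative along the exponential family to have the wrong sign.

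The first-order conditions are tangency conditions of the kind used in classical moment problems (Scarf, 1958). The idea of tracking the variance below the threshold comes from the proofs of Samuels' conjecture by Ling (2026) and by Han and Nie (2026), which use its nonnegativity.

Theorem 2 also contains a Poisson case of their inequality. Let $T=\sum_iy_iN_i$, where $y_i\ge0$ and the counts have law $\Pi_{\nu_1}$. Suppose $\mathbb P(T\ge1)\ge q$ with $q\le 1/2$, and set $\nu_0(i)=e^{-\tau y_i}\nu_1(i)$. The relative entropy is at most $\tau\,\mathbb ET$, and $\{T\ge1\}$ has probability $O(e^{-\tau})$ under $\Pi_{\nu_0}$. Letting $\tau\to\infty$ gives $\mathbb ET\ge\Lambda_q$. Thus the Samuels-type bound is the limit $p\to0$ of Theorem 2, while the variance bound corresponds to $p\to q$.

## 6 Conclusion and Future Work

We determined the worst-case error exponent of bootstrapped voting over all base procedures and showed that Best-of-$m$ attains it. The advantage over disjoint voting that was observed for MoB is therefore guaranteed, at the level of exponents, for every base procedure on two-answer questions.

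Three problems remain open.

1. Theorem 1 is sharp as $m\to\infty$. We have not determined the exact exponent for fixed $m$. Under the same conditions on $p$ and $q$, the hacked question suggests $m\,\mathrm{kl}\big(1-(1-q)^{1/m},\,1-(1-p)^{1/m}\big)$.
2. We do not determine the exponent when $p$ and $q$ lie strictly on opposite sides of $1/2$.
3. Corollary 1 does not cover a correct answer that is the most probable one but has probability at most $1/2$.

## References

R. Ahlswede and G. O. H. Katona. Graphs with maximal number of adjacent pairs of edges. *Acta Mathematica Academiae Scientiarum Hungaricae*, 32, 1978.

J. Ai, Y. Chen, O. Kuželka, and Y. Wang. Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics. arXiv:2611.10551, 2026.

L. Breiman. Bagging predictors. *Machine Learning*, 24, 1996.

P. Bühlmann and B. Yu. Analyzing bagging. *Annals of Statistics*, 30, 2002.

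P. Eichelsbacher and M. Löwe. A large deviation principle for $m$-variate von Mises-statistics and U-statistics. *Journal of Theoretical Probability*, 8, 1995.

L. Gavalakis and I. Kontoyiannis. An information-theoretic proof of a finite de Finetti theorem. *Electronic Communications in Probability*, 26, 2021.

Y. Han and Z. Nie. A sharp refinement of Samuels' inequality via cap moves. arXiv:2608.22816, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

O. Kuželka, Y. Wang, J. Davis, and S. Schockaert. Relational marginal problems: Theory and estimation. *AAAI*, 2018.

N. Lebedev. Maximizing the sum of squared degrees in every fixed rank. arXiv:2612.24469, 2026.

H. Lightman et al. Let's verify step by step. arXiv:2305.20050, 2023.

Z. Ling. On Samuels' conjecture. arXiv:2608.18392, 2026.

S. Minsker. U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. *Mathematical Statistics and Learning*, 2023.

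S. Minsker and S. Yao. Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056, 2026.

D. N. Politis and J. P. Romano. Large sample confidence regions based on subsamples under minimal assumptions. *Annals of Statistics*, 22, 1994.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

A. Rakhsha, K. Madan, T. Zhang, A. Farahmand, and A. Khasahmadi. Majority of the Bests: Improving Best-of-N via bootstrapping. *NeurIPS*, 2025. arXiv:2511.18630.

H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 1958.

X. Wang et al. Self-consistency improves chain of thought reasoning in language models. *ICLR*, 2023.

## List of Appendices

- Appendix A proves Theorem 3 and deduces Theorem 2.
- Appendix B passes from relative entropy to tail probabilities and proves Theorem 1 and Corollary 1.

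## A Theoretical Results for Poisson Samples

### A.1 The Variance Bound

We use the following result of Lebedev (2026, Theorem 1.1 and the proof of Corollary 1.2), whose proof is computer-assisted. Fix $d\ge2$. Every $d$-uniform hypergraph on $n$ vertices with edge density $b$ satisfies

$$
\frac1n\sum_{i=1}^n\bigg(\frac{\deg(i)}{\binom{n-1}{d-1}}\bigg)^2\le\max\big\{b^{2-1/d},\ (1-b)^{2-1/d}+2b-1\big\}+O_d(1/n).\tag{1}
$$

The first entry of the maximum is the larger one when $b\ge1/2$.

**Lemma 1.** *Under the assumptions of Theorem 3, $h^2\le\Lambda\sigma^2$.*

*Proof.* Write $X=X_1+\dots+X_d$ with i.i.d. summands. Label $n$ vertices with independent copies of $X_1$. Given the labels, include each $d$-set independently, with probability equal to $f$ at the sum of its labels.

As $n\to\infty$, the edge density converges in probability to $b$. The expectation of the left side of (1) converges to $\mathbb E\big[\mathbb E[f(X)\mid X_1]^2\big]$. Hence $\operatorname{Var}\mathbb E[f(X)\mid X_1]\le b^2(b^{-1/d}-1)$.

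Since $bh=-d\operatorname{Cov}(X_1,f(X))$, the Cauchy–Schwarz inequality gives $h^2\le\sigma^2d\,(b^{-1/d}-1)$. Let $d\to\infty$. ∎

### A.2 Proof of Theorem 3

Put $k=1-\lambda$ and $a=1-b$. Call $(X,b)$ *admissible* if $X$ is infinitely divisible with finite variance and $1/2\le b<1$. For $\xi\ge0$, define

$$
L=\Lambda+\xi,\qquad \varepsilon=\frac L\lambda,\qquad w=1-\varepsilon,\qquad\Psi_\xi(X,b)=2h-\sigma^2+wv-L .
$$

It suffices to show that $\Psi_0\le0$ for all admissible pairs. Indeed, applying this to $(\Lambda/h)X$ gives the theorem when $h>0$, and $h=0$ only when $X$ is constant.

Suppose instead that $\Psi_0>0$ for some pair. From now on, let $\xi>0$ be the supremum of the numbers $\xi'$ for which $\Psi_{\xi'}\ge0$ at some admissible pair.

**Step 1: An extremal pair exists.** Lemma 1 gives $2h-\sigma^2\le\Lambda$, so $\Psi_{\xi'}\le wv-\xi'$. Consequently,

$$
\Psi_{\xi'}\ge0\ \text{ and }\ \xi'>0\quad\Longrightarrow\quad w>0\ \text{ and }\ v>0.\tag{2}
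$$

In particular, $\xi\le\lambda$.

Take admissible pairs $(X_n,b_n)$ with $\mathbb EX_n=0$ and $\Psi_{\xi_n}(X_n,b_n)\ge0$, where $\xi/2\le\xi_n\to\xi$. For each of them we have $v\le\sigma^2/b$, $h\le\sigma$, and $w\le e^{-L/\lambda}\le be^{-\xi/2}$. Therefore

$$
(1-e^{-\xi/2})\,\sigma^2+\xi/2\le2h\le2\sigma .
$$

The variances are thus bounded, and $h\ge\xi/4$. By Lemma 1, $\Lambda$ is bounded away from zero. Along a subsequence, $b_n\to b\in[1/2,1)$ and $X_n$ converges in law to an infinitely divisible $X$ with mean zero and finite variance.

The quantile functions converge almost everywhere. They also converge in $L^1$, because they are bounded in $L^2$. In terms of the quantile function $F^{-1}$,

$$
h=-\frac1b\int_0^bF^{-1},\qquad \sigma^2-wv=\Big(1-\frac wb\Big)\int_0^b(F^{-1})^2+\int_b^1(F^{-1})^2+wh^2 .
$$

Fatou's lemma gives $\Psi_\xi(X,b)\ge0$. By the definition of $\xi$, we have $\Psi_\xi\le0$ on all admissible pairs. So $(X,b)$ maximizes $\Psi_\xi$, with value zero.

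We fix this pair. By (2), $0<w<1$ and $v>0$. It follows that $\Lambda<\lambda$, so $b>1/2$ and small perturbations remain admissible. We also have $w<b$. Set

$$
x=v/\lambda>0 .
$$

**Step 2: Rescaling.** The function $\tau\mapsto\Psi_\xi(\tau X,b)$ has a maximum of zero at $\tau=1$. This gives

$$
\sigma^2=h+wv,\qquad h=L=\lambda\varepsilon .\tag{3}
$$

Apply the law of total variance to the outcome of the test $f$. It yields $\sigma^2\ge bv+h^2b/a$, so

$$
(b-w)\,v\le h\,(1-hb/a).\tag{4}
$$

In particular, $h<a/b$.

Since $\Lambda<h$, we have $b>e^{-h}$. Define $\eta(h)=h/(e^h-1)$ and $\chi(h)=(1-e^{-h})/h$. Then (4) implies

$$
x\,(1-\lambda\chi(h))\le1-\eta(h).
$$

Both $\eta$ and $\chi$ are convex and decreasing, with value $1$ and derivative $-1/2$ at zero. Also, $\eta'(\lambda)=1-2\lambda$. The function $1-\eta-2k(1-\lambda\chi)$ vanishes at $\lambda$, and its derivative on $(0,\lambda]$ is at least $2\lambda-1-k\lambda>0$. It is therefore nonpositive on this interval. Together with $1-\eta(h)\le h/2$ and $\chi\le1$, this gives

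$$
x\le2k,\qquad x\le\frac h{2k}.\tag{5}
$$

**Step 3: Moving the threshold.** Let $W=X+h$, so that $\mathbb E_fW=0$. Define

$$
g(u)=2u-wu^2-1-x(1-\lambda w),\qquad\beta(u)=\tfrac12g'(u)=1-wu .
$$

Let $R_-\le R_+$ be the smallest and largest $b$-quantiles of $W$. Removing mass at $W=u$ from the test changes $h$ at rate $u$ and $v$ at rate $v-u^2$, per unit of $\Lambda$. It therefore changes $\Psi_\xi$ at rate

$$
2u+w(v-u^2)-v/\lambda-1=g(u).
$$

Varying $b$ in both directions shows that $g(R_-)\le0\le g(R_+)$. Choose $R\in[R_-,R_+]$ with $g(R)=0$. Since $R$ is a $b$-quantile of $W$, we may take $c=R-h$ as the threshold of $f$.

The mean of $W$ on the part rejected by $f$ is $h/a$. Hence $R\le h/a<1/b<1/w$, and

$$
\Gamma:=\beta(R)>0 .
$$

By (3) and (5),

$$
g(1)=\frac h\lambda-x(k+h)\ge h\Big(\frac1\lambda-\frac12-2k\Big)>0 .
$$

Since $g$ is increasing on $(-\infty,1/w]$, we conclude that

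$$
R<1 .\tag{6}
$$

**Step 4: Adding and removing jumps.** Let $\nu$ be the Lévy measure of $X$. For $y\ne0$, put $V=W+y$ and

$$
\langle H\rangle_y=\frac1b\,\mathbb E\big[H(V)\,\big(f(X)-f(X+y)\big)\big].
$$

This is integration against a measure that has the sign of $y$ and is supported between $R$ and $R+y$. Its absolute mass is at most $1$ if $y>0$, and at most $a/b$ if $y<0$.

Add to $X$ an independent Poisson number of jumps of size $y$, keeping $f$ fixed. At rate zero, the derivatives with respect to the Poisson rate are

$$
\dot\Lambda=\langle1\rangle_y,\qquad\dot h=\langle V\rangle_y,\qquad\dot v=y^2-\langle V^2\rangle_y+v\langle1\rangle_y,\qquad(\sigma^2)^{\displaystyle\cdot}=y^2 .
$$

Thus $\dot\Psi_\xi=\langle g\rangle_y-\varepsilon y^2$, and this is nonpositive for every $y\neq0$.

For any $\delta>0$, the restriction of $\nu$ to $\{|y|>\delta\}$ can be scaled either up or down. Hence $\int_{|y|>\delta}(\langle g\rangle_y-\varepsilon y^2)\,\nu(dy)=0$. For $\nu$-almost every $y$, the function $y\mapsto\langle g\rangle_y-\varepsilon y^2$ therefore attains its maximum, zero.

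We next differentiate at such a point. Because $g(R)=0$,

$$
b\,\langle g\rangle_y=\begin{cases}\mathbb E\big[f(X)\,g(V)\mathbf 1\{V>R\}\big],&y>0,\\[2pt] \mathbb E\big[(1-f(X))\,(-g(V))\mathbf 1\{V<R\}\big],&y<0.\end{cases}
$$

In both cases, the function of $V$ is smooth except at $R$, where its derivative jumps upward by $2\Gamma$. The right derivative in $y$ is thus at least the left derivative. At a maximum they must agree, so the kink carries no mass. We obtain

$$
\langle g\rangle_y=\varepsilon y^2,\qquad\langle\beta\rangle_y=\varepsilon y\qquad\text{for $\nu$-almost every $y$.}\tag{7}
$$

For $y>0$, (7) gives $\varepsilon y\le\Gamma$. For $y<0$, it gives $\varepsilon|y|\le(\Gamma+w|y|)\,a/b$, where $\varepsilon-wa/b=(b-w)/b>0$. Hence $\nu$ has bounded support, and $X$ has exponential moments of all orders.

**Step 5: Exponential tilting.** Let $\psi(\theta)=\log\mathbb Ee^{\theta X}$. Tilt the law of $X$ by $e^{\theta X-\psi(\theta)}$, keeping $f$ fixed. The tilted law is infinitely divisible, with Lévy measure $e^{\theta y}\nu(dy)$ and the same Gaussian variance $\sigma_0^2$. Quantities with argument $\theta$ refer to this law, and those without an argument refer to $\theta=0$.

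From $\Lambda(\theta)=\psi(\theta)-\log\mathbb E[e^{\theta X}f(X)]$, we get

$$
\Lambda'(\theta)=h(\theta),\qquad\Lambda''(\theta)=\psi''(\theta)-v(\theta).\tag{8}
$$

Set $G(\theta)=\log L(\theta)$. For small $\theta$, apply $\Psi_\xi\le0$ to the tilted variable scaled by $L(\theta)/h(\theta)$. By (8), the result is

$$
Z(\theta):=v(\theta)+\lambda G''(\theta)\ge0 .
$$

Equality holds at $\theta=0$ by (3). Therefore

$$
Z'(0)=0,\qquad Z''(0)\ge0 .\tag{9}
$$

We will contradict the last inequality.

We have $G'(0)=1$ and $G''(0)=-x$. Write $G_3=G'''(0)$ and $G_4=G''''(0)$. Then (9) gives $v'(0)=-\lambda G_3$. Using $v''=\psi''''-L''''$ and $L=e^G$, we find

$$
\frac{Z''(0)}\lambda=\frac{\psi''''(0)}\lambda-\varepsilon\,(1-6x+3x^2+4G_3)+wG_4 .\tag{10}
$$

To evaluate these derivatives, we use the covariance identity

$$
bh=-\operatorname{Cov}(X,f(X))=\int y\,\mathbb E[f(X)-f(X+y)]\,\nu(dy)+\sigma_0^2\,\rho(c).
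$$

Here $\rho$ is the continuous density of $X$ when $\sigma_0>0$, and the last term is absent otherwise. For jumps with $|y|>\delta$, this is the Mecke formula for a Poisson process. We may let $\delta\downarrow0$ because the compensated small jumps converge in $L^2$ and the integrand is nonnegative. The last term comes from Gaussian integration by parts.

The identity shows that the following formula defines a probability measure $\omega$ on pairs $(y,V)$, with bounded support:

$$
h\,\mathbb E_\omega H(y,V)=\int y\,\langle H(y,\cdot)\rangle_y\,\nu(dy)+\frac{\sigma_0^2\rho(c)}b\,H(0,R).
$$

Applying the same identity to the tilted law gives

$$
h(\theta)\,\mathbb E_fe^{\theta W}=h\,\mathbb E_\omega e^{\theta V}.
$$

Put $r=1-V$. Since $h(\theta)=e^{G(\theta)}G'(\theta)$, this reads

$$
\log\mathbb E_\omega e^{-\theta r}=-\theta+G(\theta)-G(0)+\log G'(\theta)+\log\mathbb E_fe^{\theta W}.
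$$

At zero, the first three derivatives of $\log G'$ are $-x$, $\;G_3-x^2$, and $G_4+3xG_3-2x^3$. Those of the last term are $0$, $\;\lambda x$, and $-\lambda G_3$. Comparing cumulants, we obtain

$$
\mathbb E_\omega r=x,\qquad G_3=\mathbb E_\omega r^2+kx,\qquad G_4=-\mathbb E_\omega r^3-k\,\mathbb E_\omega r^2-k^2x-3kx^2 .\tag{11}
$$

Next, $\psi''''(0)=\int y^4\,\nu(dy)$. By (3) and (7), both $\mathbb E_\omega[y\,g(V)]$ and $\mathbb E_\omega[y^2\beta(V)]$ equal $\psi''''(0)/\lambda$. In terms of $r$,

$$
g(V)=\varepsilon(1-2r-x)-w(r^2+kx),\qquad\beta(V)=\varepsilon+wr .
$$

Writing $\psi''''(0)/\lambda=\mathbb E_\omega[2yg-y^2\beta]$, we get

$$
\frac{\psi''''(0)}\lambda=\varepsilon\,\mathbb E_\omega\big[2y(1-2r-x)-y^2\big]-w\,\mathbb E_\omega\big[2yr^2+2kxy+y^2r\big].\tag{12}
$$

Substitute (11) and (12) into (10), and put $s=y+r$. Using $\mathbb E_\omega(1-2r-x)^2=1-6x+5x^2+4\,\mathbb E_\omega r^2$, we arrive at

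$$
\begin{aligned}
-\frac{Z''(0)}\lambda={}&\varepsilon\Big(\mathbb E_\omega(y+2r+x-1)^2+2x(2k-x)\Big)\\
&+w\Big(k^2x+\mathbb E_\omega\big[\,rs^2+kr^2+2kxs+kx^2\,\big]\Big).
\end{aligned}\tag{13}
$$

The first line is nonnegative by (5).

**Step 6: The remaining expectation is nonnegative.** Let $\Theta=rs^2+kr^2+2kxs+kx^2$. A bar will denote conditional expectation under $\omega$ given $y$. We show that $\overline\Theta\ge0$ almost surely.

Put $t=V-R$, which lies between $0$ and $y$. Then $g(V)=2\Gamma t-wt^2$ and $\beta(V)=\Gamma-wt$. By (7), $\overline g=y\overline\beta$, which rearranges to

$$
\Gamma\,(y-2\overline t\,)=w\,\overline{t(y-t)}\ge0 .\tag{14}
$$

This also holds for $y=0$, where $t=0$. Note that $r=1-R-t$ and $s=1-R+y-t$.

*Case $y\le0$.* By (6), $r\ge0$. By (14),

$$
\overline s+\overline r=2(1-R)+y-2\overline t\ge0 .
$$

Therefore $\overline\Theta\ge k\,\overline{(r-x)^2}\ge0$.

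*Case $y>0$.* By (6), $s\ge0$, and by (14), $\overline s\ge y/2$. Moreover, $rs^2-ry^2=r^2(s+y)\ge0$. Hence

$$
\overline\Theta\ge y^2\,\overline r+kxy .\tag{15}
$$

It remains to bound $\overline r$ from below. Let $\iota=\langle1\rangle_y\in(0,1]$. The second equation in (7) says that $\varepsilon(y-\iota)=w\langle r\rangle_y$. Adding $\varepsilon\langle r\rangle_y$ to both sides gives

$$
\langle r\rangle_y=\varepsilon\,\big(y-\langle V\rangle_y\big).
$$

On $\{f(X)>0\}$, define $C=1-f(X+y)/f(X)\in[0,1]$. Then $\mathbb E_fC=\iota$ and $\langle V\rangle_y=y\iota+\mathbb E_f[WC]$. Since $\mathbb E_fW=0$, the Cauchy–Schwarz inequality yields

$$
\mathbb E_f[WC]\le\sqrt{v\,\iota(1-\iota)}\le y(1-\iota)+\frac{v\iota}{4y}.
$$

It follows that $\overline r=\langle r\rangle_y/\iota\ge-\varepsilon v/(4y)\ge-\lambda x/(4y)$. By (15),

$$
\overline\Theta\ge xy\,(k-\lambda/4)>0,
$$

because $\log2<4/5$.

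Equation (13) now gives $Z''(0)\le-\lambda wk^2x<0$. This contradicts (9) and proves the theorem. ∎

### A.3 Proof of Theorem 2

Let $S=\log(d\Pi_{\nu_1}/d\Pi_{\nu_0})$ and $\psi(\theta)=\log\Pi_{\nu_0}e^{\theta S}$. Tilting by $e^{\theta S-\psi(\theta)}$ gives independent Poisson counts with means $\nu_0^{1-\theta}\nu_1^\theta$. Since $S$ is an affine function of the counts, it is infinitely divisible with finite variance under each tilted law. As $\psi(0)=\psi(1)=0$,

$$
\mathrm{KL}(\Pi_{\nu_1}\|\Pi_{\nu_0})=\psi'(1)=\int_0^1\theta\,\psi''(\theta)\,d\theta .
$$

We choose a test $f$ and let $\Lambda(\theta)$ be minus the logarithm of its mean under the tilted law.

- If $p<q$, take a lower test of $S$ with level $1-q$ at $\theta=1$. Then $\Lambda$ is increasing and $\Lambda(1)=\Lambda_q$. The Neyman–Pearson lemma gives $\Lambda(0)\le\Lambda_p$.
- If $q<p$, take a lower test of $-S$ with level $1-p$ at $\theta=0$. Then $\Lambda$ is decreasing and $\Lambda(0)=\Lambda_p$. The Neyman–Pearson lemma gives $\Lambda(1)\le\Lambda_q$.

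In both cases, $0<\Lambda\le\lambda$ on $[0,1]$. As in (8), we have $(\Lambda')^2=h^2$ and $\psi''=\Lambda''+v$. Theorem 3 therefore gives $v+\lambda(\log\Lambda)''\ge0$.

Since $v\ge0$, the same inequality holds with $\lambda$ replaced by the constant $\Lambda(1)\in(0,\lambda]$. Thus $\psi''\ge H''$ for the function $H(\theta)=\Lambda(\theta)-\Lambda(1)\log\Lambda(\theta)$. Because $H'(1)=0$, integration by parts gives

$$
\mathrm{KL}(\Pi_{\nu_1}\|\Pi_{\nu_0})\ge H(0)-H(1)=\Lambda(1)\log\frac{\Lambda(1)}{\Lambda(0)}-\Lambda(1)+\Lambda(0).
$$

The right side increases when either of $\Lambda(0)$ and $\Lambda(1)$ moves away from the other. It is therefore at least $I(q,p)$. ∎

## B From Relative Entropy to Tail Probabilities

### B.1 Samples of Fixed Size

**Lemma 2.** *Fix distinct $p,q\in(0,1/2]$. Let $P,Q$ be distributions on a finite set, and let $\varphi$ be a $[0,1]$-valued symmetric kernel of order $m$. If $P^m\varphi\le p<q\le Q^m\varphi$ or $Q^m\varphi\le q<p\le P^m\varphi$, then*

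$$
m\,\mathrm{KL}(Q\|P)\ge I(q,p)-o(1)
$$

*as $m\to\infty$, uniformly in the set, $P$, $Q$ and $\varphi$.*

*Proof.* We may assume that $Q\ll P$ and restrict to the support of $P$. Let $M=m+m^{2/3}$, and let $\delta$ be the probability that a Poisson variable with mean $M$ is less than $m$. Chebyshev's inequality gives $\delta\to0$.

Given a Poisson sample with at least $m$ points, let $\phi$ be the average of $\varphi$ over its $m$-subsets. Otherwise, let $\phi=0$. Then $\Pi_{MP}\phi=(1-\delta)P^m\varphi$, and likewise for $Q$.

Theorem 2 extends by continuity to vectors $\nu_1$ with zero entries. It gives

$$
M\,\mathrm{KL}(Q\|P)=\mathrm{KL}(\Pi_{MQ}\|\Pi_{MP})\ge I\big((1-\delta)q,(1-\delta)p\big).
$$

The claim follows because $M/m\to1$. ∎

### B.2 Proof of Theorem 1

We prove (i). The proof of (ii) is the same with the inequalities involving $p$ and $q$ reversed.

Sanov's theorem is not uniform in the sample space and the kernel. We use instead the conditioning argument behind correlation rounding (Raghavendra and Tan, 2012) and information-theoretic de Finetti theorems (Gavalakis and Kontoyiannis, 2021).

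**Reduction to finite spaces.** The kernel $\varphi$ can be approximated in $L^1(P^m)$ by its conditional expectation on the $m$-fold product of a finite partition. This preserves its symmetry, range and mean. For any $q'<q$, Markov's inequality shows that a sufficiently fine partition gives a U-statistic $\widetilde U$ with $\mathbb P(\widetilde U\ge q')\ge\frac12\mathbb P(U_{m,N}\ge q)$. Since $I$ is continuous, it suffices to prove the upper bound uniformly over finite spaces.

**Upper bound.** Take any sequence of instances with $P^m\varphi\le p$, and write $\mathbb P(U_{m,N}\ge q)=e^{-D}$. We must show that $\liminf mD/N\ge I(q,p)$. Passing to a subsequence, we may assume that $mD/N$ is bounded.

For the rest of this argument, condition on $\{U_{m,N}\ge q\}$. The conditional law of the pool is exchangeable, and its relative entropy with respect to $P^N$ is $D$. Let $Q_j$ be the law of $Y_{j+1}$ given $Y_1,\dots,Y_j$, and put $d_j=\mathbb E\,\mathrm{KL}(Q_j\|P)$.

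The chain rule gives $\sum_{j=0}^{N-1}d_j=D$. By exchangeability, $Q_j=\mathbb E[Q_{j+1}\mid Y_1,\dots,Y_j]$. Convexity then shows that $d_j$ is nondecreasing.

Let $n=\lfloor N/m\rfloor$, $\ell=\lfloor\sqrt n\rfloor$, and $\kappa=m\,d_{\ell m}$. Monotonicity gives

$$
\kappa\le\frac{mD}{N-\ell m}=(1+o(1))\,\frac{mD}N .\tag{16}
$$

There is some $j\in\{0,m,\dots,(\ell-1)m\}$ with $d_{j+m}-d_j\le d_{\ell m}/\ell$. Put $Q=Q_j$, and let $\mu$ be the law of $(Y_{j+1},\dots,Y_{j+m})$ given $Y_1,\dots,Y_j$. All marginals of $\mu$ equal $Q$, so

$$
\mathbb E\,\mathrm{KL}(\mu\|Q^m)=\sum_{i=0}^{m-1}(d_{j+i}-d_j)\le\frac\kappa\ell .
$$

By Pinsker's inequality,

$$
\mathbb E\,|\mu\varphi-Q^m\varphi|\le\sqrt{\kappa/(2\ell)} .\tag{17}
$$

Let $U'$ be the U-statistic of the last $N-j$ outputs. Exchangeability gives $\mu\varphi=\mathbb E[U'\mid Y_1,\dots,Y_j]$. We claim that

$$
\mathbb E\,(U'-U_{m,N})^2\le\frac1{4(n-\ell)} .\tag{18}
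$$

By exchangeability, we may fix the pool and compute $U'$ on a uniformly random set $K$ of $N-j$ indices. We generate $K$ as in Kuželka et al. (2018). Draw $n-\ell$ independent uniform $m$-subsets, and extend their union uniformly to a set of size $N-j$. By symmetry, $K$ is uniform, and each of the drawn subsets is uniform within $K$ given $K$.

The average of $\varphi$ over the drawn subsets has mean $U_{m,N}$ and variance at most $1/(4(n-\ell))$. Its conditional expectation given $K$ is $U'$. This proves (18).

Since $U_{m,N}\ge q$ almost surely, (17) and (18) imply

$$
\mathbb E\,(q-Q^m\varphi)_+\le\sqrt{\frac\kappa{2\ell}}+\frac1{2\sqrt{n-\ell}}\longrightarrow0 .
$$

Fix $q'\in(p,q)$. With probability tending to one, $Q^m\varphi\ge q'$. Lemma 2 then gives

$$
\kappa\ge m\,\mathbb E\,\mathrm{KL}(Q\|P)\ge I(q',p)-o(1).
$$

Combining this with (16) and letting $q'\uparrow q$ proves the upper bound.

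**Lower bound.** On the hacked question, the number $J$ of wrong outputs is binomial with parameters $N$ and $u=1-(1-p)^{1/m}\sim\Lambda_p/m$. When $J\le N-m$,

$$
U_{m,N}=1-\prod_{i=0}^{m-1}\Big(1-\frac J{N-i}\Big).
$$

Fix $q'\in(q,1)$, and let $J_N=\lceil\Lambda_{q'}N/m\rceil$. On the event $J=J_N$, the share $U_{m,N}$ tends to $q'$ and eventually exceeds $q$. Stirling's formula gives

$$
-\log\mathbb P(J=J_N)=N\,\mathrm{kl}(J_N/N,u)+O(\log J_N)=\frac Nm\big(I(q',p)+o(1)\big).
$$

Letting $q'\downarrow q$ completes the proof. ∎

### B.3 Proof of Corollary 1

An error requires $U_{m,N}\ge1/2$, so the upper bound follows from Theorem 1(i). In the lower bound of Appendix B.2, the single wrong answer receives a share strictly greater than $1/2$. The exponent is therefore attained.

For the comparison of exponents, put $u=\Lambda_p\in(0,\lambda)$ and

$$
\Delta(u)=I(1/2,p)-2\lambda\,\mathrm{kl}(1/2,p)=\lambda\log\frac\lambda u-\lambda+u+\lambda\log\big(4e^{-u}(1-e^{-u})\big).
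$$

Then $\Delta(\lambda)=0$. With $\eta(u)=u/(e^u-1)$,

$$
\Delta'(u)=1-\lambda-\lambda\,\frac{1-\eta(u)}u .
$$

Since $\eta$ is strictly convex and $\eta(0)=1$, the last fraction is strictly decreasing. It equals $(1-\lambda)/\lambda$ at $u=\lambda$. Hence $\Delta'<0$ and $\Delta>0$ on $(0,\lambda)$.

Finally, as $p\to0$, we have $I(1/2,p)\sim\lambda\log(1/p)$ and $\mathrm{kl}(1/2,p)\sim\frac12\log(1/p)$. The constant $2\lambda$ therefore cannot be increased. ∎
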